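# Provable Separation of Depth-Increasing and Hint-Decreasing Curricula for Transformer Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum post-training can replace an exponential sample cost by a polynomial one on autoregressive reasoning trees. Bu et al. (2025) give one guarantee for both depth-increasing and hint-decreasing curricula, but it hides a factor $\Delta^{-2}$, and the reward gap $\Delta$ between a correct and a wrong step can be exponentially small. We determine how far this factor can be removed for learners that, like their REINFORCE algorithms, learn only from sampled index paths and rewards. With decreasing hints it can be removed entirely. With increasing depth it cannot: on trees of depth $k$ and polynomial branching, the optimal worst-case cost is $\min\{1/\Delta,\,k^{\Theta(\sqrt k)}\}$, up to factors polynomial in $k$. The lower bound holds for every optimizer and every adaptive schedule of depths. Superpolynomial bounds persist for GRPO-style groups of rollouts and for arbitrarily long prompts. We also construct tasks on which fixing one step per stage costs $2^{\Omega(k)}$ samples, although terminal rewards alone suffice at polynomial cost.

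## 1 Introduction

Two curricula are common in Reinforcement Learning (RL) post-training of Chain-of-Thought (CoT) reasoners. A *depth-increasing* curriculum rewards progressively longer subtasks (Parashar et al., 2025). A *hint-decreasing* curriculum supplies a correct CoT prefix and gradually withdraws it (Liu et al., 2025).

Bu et al. (2025) analyze both on reasoning trees with $k$ steps and $\Theta(d)$ choices per step. Their Theorem 2 gives each curriculum the sample bound $\tilde O(kd^2)$. In their appendix this reads $\tilde O(kd^2\Delta^{-2})$, where $1-\Delta$ is the largest probability that a wrong step is accepted after a correct history.

The gap $\Delta$ is tiny even in simple tasks. In a conjunction of $k$ random bits, a wrong last index changes the result with probability $2^{-k}$. Such a mistake is also nearly harmless. In bandit problems, this observation lets one replace the gap by the target precision (Even-Dar et al., 2006). We therefore ask:

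> *Can the polynomial guarantee for the two curricula be made independent of the gap? If not, what is the best possible guarantee?*

The two curricula turn out to differ. A hint supplies a prefix that is exactly right. A depth-increasing learner builds on its own prefix, which may be wrong on a few prompts. A wrong next step can repair those prompts and spoil equally many others, so that it earns the same mean reward as the correct step. When the CoT later rereads an earlier state, the two error sets add up. Repeating this turns an undetectable error into almost certain failure.

**Contributions.** We prove the following.

- The optimal gap-free cost of a depth-increasing curriculum is $k^{\Theta(\sqrt k)}$, whereas decreasing hints have polynomial cost (Thm. 2).
- A depth-increasing curriculum that fixes one step per stage can be exponentially worse than no curriculum (Thm. 1).
- The separation survives grouped rollouts (Thm. 3) and the regime $d\gg k$ (Thm. 4).

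For branching $\Theta(k)$ and constant target accuracy, the worst-case costs of learning from rewards are as follows.

| Feedback | Sample complexity |
|---|---|
| No curriculum | $k^{\Theta(k)}$ |
| Depth-increasing, one step fixed per stage | $2^{\Theta(k)}$ |
| Depth-increasing, best algorithm | $k^{\Theta(\sqrt k)}$ |
| Hint-decreasing | $k^{O(1)}$ |

App. A discusses further related work.

## 2 Theoretical Framework for Gap-Free Curriculum Post-Training

**Preliminaries and Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, and $\mathrm{TV}$ for total variation distance. The symbol $\tilde O$ hides logarithmic factors only, and $c>0$ is an absolute constant. Lower bounds are stated for all sufficiently large $k$.

We use the two-state autoregressive reasoning tree of Bu et al., with fixed legal sets.

**Definition 1 (2S-ART).** The prompt $\mathbf x$ is uniform on $\Sigma^d$. Step $\ell\in[k]$ has a map $\Phi_\ell$ and a legal set $\mathcal I_\ell$ of at most $D$ positions among $x_1,\dots,x_d,z_1,\dots,z_{\ell-1}$. A path $S=(i_1,i_2,\dots)$ with $i_\ell\in\mathcal I_\ell$ generates
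$$z_0=\mathrm{EOS},\qquad z_\ell=\Phi_\ell(z_{\ell-1},v_{i_\ell})\in\Sigma,$$
where $v_i$ is the token at position $i$. A target path $(i_1^\star,\dots,i_k^\star)$ generates $z_1^\star,\dots,z_k^\star$. Let $e_\ell(S)=\Pr(z_\ell\ne z_\ell^\star)$. The *accuracy* of a path of length $k$ is $1-e_k(S)$, and the *gap* of the task is
$$\min_{\ell\in[k]}\ \min_{i\in\mathcal I_\ell\setminus\{i_\ell^\star\}}e_\ell(i_1^\star,\dots,i_{\ell-1}^\star,i).$$

The gap is $1-\rho^{\max}_{\mathrm{spur}}$ in the notation of Bu et al.

**Definition 2 (Reward-Only Learner).** Each query below is answered on a fresh prompt.

- A *depth query* names $\ell$ and a path, and reports whether the last state of the path equals $z_\ell^\star$. It is *terminal* if $\ell=k$.
- A *hint query* names a suffix $(i_\ell,\dots,i_k)$, and returns the terminal reward of $(i_1^\star,\dots,i_{\ell-1}^\star,i_\ell,\dots,i_k)$.

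A *reward-only learner* chooses queries adaptively, observes only their answers, and outputs a possibly random path of length $k$. Its memory and computation are unrestricted.

In the transformer of Bu et al., attention scores depend only on positions, and the maps $\Phi_\ell$ are frozen. Its REINFORCE update is thus a function of the sampled paths and their rewards. Their depth-increasing algorithm is therefore reward-only. It remains so under any learning rate, optimizer, replay scheme or mixture of depths.

A *standard family* is a finite set of tasks with $d=k$, a common vocabulary of size $O(k^3)$, and common legal sets of size $\lfloor k/2\rfloor$ or $\lfloor k/2\rfloor+1$. Its members may differ in their maps and targets. The learner knows the family. *Mean accuracy* is averaged over a uniformly random member and the run of the learner.

### 2.1 Concrete Example: Error Doubling

Call a learner *stagewise* if, before its first query at a depth greater than $\ell$, it fixes $i_\ell$ for all later queries and for its output.

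**Theorem 1 (Stagewise Curricula Can Be Exponentially Harmful).** *There is a standard family on which:*

1. *every stagewise reward-only learner with at most $2^{ck}$ depth queries has mean accuracy at most $1/5$;*
2. *a reward-only learner reaches accuracy $1-\varepsilon$ with probability $1-\delta$ from $\tilde O(k/\varepsilon^2)$ terminal queries.*

*Proof Sketch.* The prompt determines a level $g\in\{0,\dots,T\}$ with $\Pr(g\le t)=2^{t-T}$. The path supplies keys $a_0,\dots,a_T$, whose correct values are $\theta_0,\dots,\theta_T$. The CoT computes
$$F_0=\mathbf 1[g=0,\ a_0\ne\theta_0],\qquad
Y_t=\begin{cases}F_{t-1}&a_t=\theta_t,\\ \mathbf 1[g=t]&a_t\ne\theta_t,\end{cases}\qquad F_t=Y_t\vee F_{t-1}.\tag{1}$$
On the target path all these bits vanish. The first key affects too few prompts to be noticed. If all earlier keys are wrong, then $F_{t-1}=\mathbf 1[g<t]$. Since $\Pr(g<t)=\Pr(g=t)$, the reward at $Y_t$ then reveals nothing about $\theta_t$, and a wrong key doubles the error.

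### 2.2 Optimal Sample Complexity under Outcome Signals

Looking one step ahead defeats Eq. (1). Our main result determines how much lookahead, or any other use of the rewards, can achieve.

**Theorem 2 (Separation of the Two Curricula).** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Delta\in(0,1/4]$.*

1. *There is a standard family with gap at least $\Delta$ on which every reward-only learner with at most*
$$\min\Big\{\frac1{k\Delta},\ k^{c\sqrt k}\Big\}$$
*depth queries has mean accuracy $O(k^{-1/6})$.*
2. *On every 2S-ART, $(kD)^{O(\sqrt k)}\varepsilon^{-2}\log(1/\delta)$ depth queries suffice. If the gap is known to be at least $\Delta$, then $\tilde O(kD/\Delta)$ suffice.*
3. *On every 2S-ART, $\tilde O(k^3D/\varepsilon^2)$ hint queries suffice.*

*In Items 2 and 3 the learner is reward-only and reaches accuracy $1-\varepsilon$ with probability $1-\delta$.*

**Remark.** The guarantee of Bu et al. therefore has a polynomial gap-free counterpart for hints. For increasing depth, the factor $\Delta^{-2}$ can be lowered to $\Delta^{-1}$ and capped at $k^{O(\sqrt k)}$ when $D=k^{O(1)}$. Item 1 shows that only polynomial factors and the constant in the exponent remain to be improved.

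*Proof Sketch.* For the upper bound, search exhaustively over blocks of $m$ steps. A block has at most $D^m$ candidates, and the best one multiplies the accumulated error by at most about $m+1$. The cost is roughly $D^m(m+1)^{2k/m}$, and we take $m=\lceil\sqrt k\rceil$.

For the lower bound, each layer of Eq. (1) is replaced by $\Theta(\sqrt k)$ steps that multiply the error by a prime $p=\Theta(k^{1/6})$. We split the new level into $p^2$ cells, indexed by the points of an affine plane. For each line, a short combination lock moves the inherited error onto that line unless all its keys are correct. The layer then merges the lines. If at most half of the locks are open, fewer than $p$ points escape, and the inherited error is large enough to compensate for them exactly. Every intermediate reward then has a mean that does not depend on the keys. The learner must either guess half of a layer or detect the initial error, and both cost $k^{\Omega(\sqrt k)}$.

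### 2.3 Grouped Rollouts and Long Prompts

GRPO (Shao et al., 2024) compares several rollouts on one prompt, which can expose differences that cancel on average. A *$G$-group query* names a depth and $G$ paths, and returns their $G$ rewards on a single fresh prompt.

**Theorem 3 (Grouped Rollouts).** *For $1\le G\le k/\log^5k$, there is a standard family on which every reward-only learner with at most $\exp(c\sqrt{k/G}/\log k)$ $G$-group queries has mean accuracy $o(1)$.*

Bu et al. emphasize prompts much longer than the CoT. Legal sets of size $\Theta(d)$ must then contain many prompt positions, and a random prompt token can imitate a CoT state. The separation persists.

**Theorem 4 (Long Prompts).** *For every $d\ge2k$, there is a family with vocabulary size $O(k^2)$ and legal sets of size $\Theta(d)$ on which every reward-only learner with at most $2^{c\sqrt k}$ depth queries has mean accuracy $o(1)$.*

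**Remark.** Some restriction on the learner is necessary. One that sees the prompts and evaluates the maps can use the method of Rivest and Sloan (1988). It keeps a list of children for each step, and calls a prompt reliable if the listed children agree on it at every earlier step. It tests each new child on $\lceil(kD/\varepsilon)\log(kD/\delta)\rceil$ prompts and discards the child if it fails on a reliable one. The correct child always survives. With probability $1-\delta$, each survivor errs on reliable prompts of mass at most $\varepsilon/(kD)$, so every path of survivors has error at most $\varepsilon$. Our lower bounds show that better reward optimization cannot replace this filtering of prompts.

## 3 Conclusion, Limitation, and Future Work

The two curricula are both efficient when the gap is large, but only decreasing hints remain efficient without it. For reward-only learners, the optimal gap-free cost of increasing depth is $k^{\Theta(\sqrt k)}$.

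Our tasks are worst-case constructions with polynomial vocabulary, and our upper bounds assume fixed legal sets. The sharp lower bound uses $d=k$. For larger polynomial $d$, Thm. 4 matches the upper bound up to a factor $\log k$ in the exponent. We do not know the optimal cost for groups of size $G\gg k$.

## A Additional Related Work

**Learning from lessons.** The closest earlier work is that of Rivest and Sloan (1988), who learn a circuit from one lesson per gate. The concern that errors propagate between lessons goes back to them, as does the remedy in Sec. 2.3. We quantify what this propagation costs every learner that sees only rewards.

**Theory of curricula in post-training.** Liu et al. (2025) and Setlur et al. (2026) separate prefix-guided training from training on terminal rewards. Our lower bounds allow a verifier at every depth. Rajaraman et al. (2026) obtain gains by selecting or constructing prompts, which reward-only learners cannot do.

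Barzilai et al. (2026) prove convergence under a margin assumption and exhibit failures of a REINFORCE-type update without it. Chen et al. (2026) find optimal task schedules for gradient flow. They observe that a learned step can cancel the signal for another, and exclude this by assumption in their rate theorem. We use such cancellation against all reward-only algorithms. Empirically, Mordig et al. (2026) report no consistent gain from easy-to-hard ordering on deductive tasks.

**Techniques.** Combination locks and the coupling in Lemma 1 are standard. Item 3 of Thm. 2 applies the backward induction of Bagnell et al. (2003). Thm. 3 uses polynomial hashing (Wegman and Carter, 1981) and a masking of wires inspired by private circuits (Ishai et al., 2003).

## B Auxiliary Lemmas

**Lemma 1 (Null oracle).** *Let $\theta$ be uniform on a finite set of tasks, and let $\nu_{\mathsf q,\theta}$ be the law of the answer to query $\mathsf q$. Suppose each query has a law $\nu_{\mathsf q}$, not depending on $\theta$, with $\mathbb E_\theta\mathrm{TV}(\nu_{\mathsf q,\theta},\nu_{\mathsf q})\le\gamma$. Suppose every fixed output has mean accuracy at most $\alpha$. Then a learner with at most $N$ queries has mean accuracy at most $\alpha+N\gamma$.*

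**Proof.** Run the learner with answers drawn from the laws $\nu_{\mathsf q}$. The queries $\mathsf q_i$ and the output of this *null run* are independent of $\theta$, so its mean accuracy is at most $\alpha$. For fixed $\theta$, couple it to the real run by sharing internal randomness and coupling each answer optimally while the transcripts agree. The runs separate with probability at most $\sum_i\mathbb E\,\mathrm{TV}(\nu_{\mathsf q_i,\theta},\nu_{\mathsf q_i})$. Averaging over $\theta$ bounds this by $N\gamma$. ∎

We describe standard families by programs. A *program* computes values $y_j=\phi_j(y_{j-1},u_j)$ for $j\in[n]$, starting from a fixed $y_0$. Each instruction has one of three types of operand $u_j$:

- a *coin*, which is a fresh uniform element of $[M]$;
- a *read* of a specified value among $y_1,\dots,y_{j-1}$;
- a *choice*, which is a key in $[Q]$ supplied by the learner.

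An instruction that needs no operand reads $y_{j-1}$. The secret $\theta$ is a uniformly random vector of keys. The maps $\phi_j$ may depend on $\theta$, but the types and read addresses may not.

A program query $(j,a)$ reports whether the key vectors $a$ and $\theta$ give the same $y_j$ on shared fresh coins. Accuracy, gap and group queries are defined as for trees. Keys that a query does not reach are set to $1$.

**Lemma 2 (Embedding programs).** *Let $q=\lfloor k/2\rfloor$. A program with $n,M,Q\le q$ and at most $k^2$ possible values yields a standard family, indexed by $\theta$, such that:*

1. *each depth or group query can be simulated, without knowing $\theta$, by at most one corresponding program query;*
2. *the accuracy of a path exceeds that of its keys by at most $1/k$;*
3. *the gap of the tree is at least half that of the program.*

**Proof.** Pad the program to length $k-q$ with instructions that copy the last value.

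**Step 1 (the table).** Each step $\ell\le q$ may read any of $x_1,\dots,x_q$, and the target reads $x_1$. On reading $v$, it writes $(\ell,b(v))$ for a fixed balanced map $b:\Sigma\to\{0,1\}$. Call these $2q$ symbols *table symbols*.

**Step 2 (the instructions).** Step $q+j$ writes $(q+j,y_j)$ or $(q+j,\bot)$, and $\bot$ is absorbing. The $q$ table positions are legal. At a choice, table position $a\le Q$ supplies key $a$, and the others give $\bot$. A coin has the additional legal position $x_j$. A read of $y_{j'}$ has the additional legal position $z_{q+j'}$. At coins and reads, a table symbol gives $\bot$.

Pad $\Sigma$ so that the number of non-table symbols is a multiple of $2M$, at least $k^3$, and $O(k^3)$. A coin maps these symbols evenly onto $[M]$. Call a path *proper* if it supplies valid keys and takes the additional position at every coin and read. The target is proper and has keys $\theta$. For an improper path, define its keys by replacing invalid ones with $1$.

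**Step 3 (the rewards).** States carry their step number, so a path of the wrong length earns $0$. Rewards at table depths do not depend on $\theta$. At a later depth, let $E$ be the event that one of the coin positions so far holds a table symbol. Its probability is known and is at most $k\cdot2q/k^3\le1/k$.

On $E$, all paths reach $\bot$, including the target, so all paths of the right length earn $1$. Off $E$, the coins are independent and uniform, improper paths earn $0$, and proper paths earn the program reward. This gives Items 1 and 2. For Item 3, a wrong table child has error $1/2$, an improper child has error at least $1-1/k$, and a wrong key has at least $1-1/k$ times its program error. ∎

Below, each value consists of a *context*, which depends only on the coins, and a *payload*. Contexts always agree, so a query compares payloads.

## C Details and Proofs

### C.1 Proof of the Upper Bounds in Theorem 2

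By Hoeffding's inequality and a union bound, $J$ adaptively chosen means can all be estimated within $\tau$, with probability $1-\delta$, from $\lceil\log(2J/\delta)/(2\tau^2)\rceil$ queries each. In Steps 1 and 3 we work on this event.

**Step 1 (depth queries without a gap).** Split the steps into $B=\lceil k/m\rceil$ consecutive blocks of length at most $m$. Given the prefix fixed so far, estimate $e_\ell$ for every continuation through the next block and every depth $\ell$ in that block. Fix a continuation with the smallest estimated sum. This takes at most $kD^m$ estimates in total, which can be made in order of increasing depth.

Let $U_b$ be the probability that some state in the first $b$ blocks is wrong. On a prompt where none is wrong, the target's own continuation makes no error. Its sum is therefore at most $mU_b$, and the selected sum is at most $mU_b+2m\tau$. A union bound gives
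$$U_{b+1}+2\tau\le(m+1)(U_b+2\tau),\qquad U_0=0.$$
Taking $\tau=\varepsilon(m+1)^{-B}/2$ gives $e_k\le U_B\le\varepsilon$. The number of queries is
$$O\big(kD^m(m+1)^{2B}\varepsilon^{-2}\log(2kD^m/\delta)\big).$$
Set $m=\lceil\sqrt k\rceil$. The choice $m=1$ gives the stagewise upper bound in the table of Sec. 1.

**Step 2 (depth queries with a gap).** At each depth, try each child $\lceil\Delta^{-1}\log(kD/\delta)\rceil$ times and fix one that never fails. After a correct prefix, the correct child never fails, and each wrong child survives with probability at most $\delta/(kD)$.

**Step 3 (hint queries).** For $\ell=k,\dots,1$, keep the suffix already chosen and select the index $i_\ell$ with the best estimated hinted reward. The candidate $i_\ell^\star$ has exactly the mean reward attained at the previous stage, which is $1$ at the start. Each stage therefore loses at most $2\tau$. Take $\tau=\varepsilon/(2k)$ and $J=kD$. ∎

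### C.2 Proof of Theorem 1

Take $M=2$, $Q=q$ and $T=\lfloor q/10\rfloor-1$. Let the context $g$ be the index of the last head among $T$ coins, or $0$ if there is none. The payloads are those of Eq. (1). Lemma 2 applies and preserves the stagewise property. By induction, $F_T=\mathbf 1[a_g\ne\theta_g]$.

**Step 1 (stagewise learners).** Let the null oracle always accept up to and including $F_0$. For $t\ge1$, it rejects with probability $2^{t-1-T}$ at $Y_t$ and $2^{t-T}$ at $F_t$. The keys output by the null run are independent of $\theta$. All of them are therefore wrong, except with probability $(T+1)/q\le1/10$.

When all are wrong, the output has program accuracy $0$. Moreover, each query beyond $F_0$ has exactly the null law: a query at $Y_t$ uses the fixed keys before $t$, and a query at $F_t$ uses those up to $t$. Generate the real and null answers by comparing a shared uniform variable with the rejection probability. The runs can then separate only at an $F_0$ query whose uniform variable is at most $2^{-T}$. With $N$ queries, the mean accuracy on the tree is thus at most $1/10+N2^{-T}+1/k$. This proves Item 1.

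**Step 2 (terminal queries).** A proper path has mean terminal reward
$$\beta+(1-\beta)\sum_t\Pr(g=t)\,\mathbf 1[a_t=\theta_t],$$
where $\beta\le1/k$ is fixed. It suffices to find the last $\min\{T+1,\lceil\log_2(1/\varepsilon)\rceil\}$ keys. Each has $\Pr(g=t)\ge\varepsilon/2$, so it is found by trying its $q$ values $\tilde O(\varepsilon^{-2})$ times each, with the other keys held fixed. ∎

For the first row of the table in Sec. 1, use $q$ choices over $[q]$, with a payload that records whether any key is wrong. For terminal program queries, Lemma 1 applies with $\alpha=\gamma=q^{-q}$. Enumerating all paths gives the matching upper bound.

### C.3 Proof of the Lower Bound in Theorem 2

**Step 0 (parameters and context).** By Bertrand's postulate, choose a prime $p$ with
$$\tfrac12(k/12)^{1/6}\le p\le(k/12)^{1/6}.$$
Set $M=Q=p$. Let $T$ be the largest integer in $[0,p^3]$ with $p^{-T}\ge4\Delta$.

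Draw coins indexed by $0,\dots,T$. Let $g$ be the largest index whose coin is not $1$, or $-1$ if there is none. Then
$$\mu_t:=\Pr(g=t)=(1-1/p)\,p^{t-T}\qquad(0\le t\le T).$$
Two more coins give a uniform point $w\in\mathbb F_p^2$. Each layer will also draw a fresh slot $s\in[p]$. The context is $(g,w,s)$, and all coin instructions write payload $0$.

**Step 1 (the seed).** Make $p^3$ choices. If $g=0$, the payload becomes $1$ at the first wrong key and stays $1$. Otherwise it stays $0$. Call the last payload $F_0$.

**Step 2 (layer $t=1,\dots,T$).** Write $F=F_{t-1}$, draw $s$, and run three phases. By a *line* we mean one of the $p^2$ non-vertical lines of $\mathbb F_p^2$. List the points as $u_1,\dots,u_{p^2}$.

*Locks.* For each line $L$, read $F$ into the payload and make $p$ choices. A correct key keeps the payload. A wrong key sets it to $\mathbf 1[g=t,\ w\in L]$. Call the result $Y_L$, and call $L$ *open* if all its keys are correct. Thus
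$$Y_L=\begin{cases}F&\text{if $L$ is open},\\ \mathbf 1[g=t,\ w\in L]&\text{if $L$ is closed}.\end{cases}$$
Call a point *free* if all $p$ lines through it are open. Let $n_j$ be the number of free points among $u_1,\dots,u_j$.

*Counting.* Read $F$. Then, for each point in turn, read the $p$ values $Y_L$ of the lines through it. If $F=0$, the payload is $0$ throughout this phase. If $F=1$, it is a pair consisting of a counter and a bit, and such a pair is always regarded as nonzero. The bit holds the conjunction of the values read for the current point. The counter holds the number of completed points whose conjunction was $1$. Let $C_j$ be the payload after $j$ points, with $C_0$ the payload just after reading $F$.

*Merging.* For $j=1,\dots,p^2$, perform the following round.

- Read $C_{j-1}$. If it is $0$, keep the payload. Otherwise let $n$ be its counter, and write $1$ if $s\le n$, a new symbol $*$ if $s=n+1$, and $0$ if $s>n+1$.
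- For each line $L\ni u_j$, read $Y_L$. If $g=t$, $w=u_j$ and $Y_L=1$, write $1$. If the payload is $*$ and $Y_L=0$, write $0$. In all other cases keep the payload.

The layer ends by writing $F_t=\mathbf 1[\text{payload}\ne0]$.

A layer has $3p^3+2p^2+3\le4p^3$ instructions, so the program has at most $4p^6+2p^3+3\le q$. There are $O(p^8)\le k^2$ possible values, and Lemma 2 applies. With keys $\theta$, every payload is $0$. Hence a query is rejected exactly when its payload is nonzero.

**Step 3 (generic keys).** Call a key vector *generic* if some seed key is wrong and at most $p^2/2$ lines are open in each layer. Over uniform $\theta$, the lines are open independently with probability $p^{-p}$ each. A fixed vector therefore fails to be generic with probability at most
$$p^{-p^3}+p^3\,2^{p^2}p^{-p^3/2}\le\eta:=p^{-p^3/3}.$$

Two points share at most one line. Any $p$ points therefore meet at least $p^2-\binom p2>p^2/2$ lines, and cannot all be free. So for generic keys,
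$$n_j\le p-1\quad\text{for all $j$, in every layer.}\tag{2}$$

**Step 4 (generic keys have identical reward laws).** Fix generic keys. We prove by induction that
$$\{F_t=1\}\subseteq\{g\le t\},\qquad\Pr(F_t=1)=\mu_t,\tag{3}$$
and compute every rejection probability along the way. Eq. (3) holds for $t=0$. In layer $t$, define the cells
$$A_u=\{g=t,\ w=u\}\quad(u\in\mathbb F_p^2),\qquad B_\sigma=\{F=1,\ s=\sigma\}\quad(\sigma\in[p]).$$
They are disjoint by the induction hypothesis. Since $s$ is independent of $F$, each has probability $\kappa=\mu_t/p^2=\mu_{t-1}/p$. Outside these cells, every payload in the layer is $0$.

During the locks, the payload is nonzero either on the $p$ cells $B_\sigma$ or on the $p$ cells $A_u$ with $u\in L$. In both cases the rejection probability is $p\kappa$.

During counting, the payload is nonzero exactly on $\{F=1\}$, again with probability $p\kappa$. On this event $g<t$, so $Y_L=\mathbf 1[L\text{ is open}]$, and the counter in $C_j$ equals $n_j$.

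Now consider any instruction in round $j$ of merging. On a cell $A_u$ we have $F=0$, so $Y_L=\mathbf 1[L\text{ is closed}]$ for every $L\ni u$. The payload is therefore nonzero on exactly the following cells:

- the $j-1-n_{j-1}$ cells $A_{u_i}$ with $i<j$ and $u_i$ not free;
- the $n_{j-1}$ cells $B_\sigma$ with $\sigma\le n_{j-1}$;
- the cell $A_{u_j}$ if a closed line has been read in this round, and the cell $B_{n_{j-1}+1}$ otherwise.

All these cells exist by Eq. (2). There are exactly $j$ of them, so the rejection probability is $j\kappa$. At $j=p^2$ this equals $\mu_t$, which proves Eq. (3).

None of these rejection probabilities depends on the keys or on $\theta$.

**Step 5 (conclusion).** Let the null oracle always accept before the first layer, and use the probabilities of Step 4 afterwards. A seed query is rejected with probability at most $\mu_0\le p^{-T}$. Generic keys have accuracy $1-\mu_T=1/p$. Lemmas 1 and 2 bound the mean accuracy after $N$ queries by
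$$\frac1k+\frac1p+\eta+N(\eta+p^{-T}).$$
The choice of $T$ gives $p^{-T}\le\max\{4p\Delta,\ p^{-p^3}\}$. For $N\le\min\{1/(k\Delta),\ p^{p^3/4}\}$, the bound is therefore $O(1/p)=O(k^{-1/6})$. Also $p^{p^3/4}\ge k^{c\sqrt k}$.

Finally, after a correct history, a wrong seed key has error $\mu_0$, and a wrong key in layer $t$ has error $\mu_t/p\ge\mu_0$. By Lemma 2 the gap is at least $\mu_0/2\ge p^{-T}/4\ge\Delta$. ∎

### C.4 Proof of Theorem 3

**Step 1 (context and seed).** Take $M=12$, binary keys, and $m$ layers. Let $g$ be the index of the last of $m$ coins that is a multiple of $4$, or $0$ if there is none. Then $\Pr(g\le t)=(3/4)^{m-t}$. Draw $w$ uniformly from $\mathbb F_2^2\setminus\{0\}$. The context is $(g,w)$.

Store $(G+1)m$ further random bits $r$ as payloads. They specify a uniformly random polynomial $h_r$ of degree at most $G$ over $\mathbb F_{2^m}$. Its values at any $G+1$ distinct points are independent and uniform.

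The keys form blocks $a_0,\dots,a_m$ of $m$ bits each. A seed as in App. C.3 computes $F_0=\mathbf 1[g=0,\ a_0\ne\theta_0]$.

**Step 2 (layer $t$).** Consider a Boolean circuit of fan-in two with three parts. The first computes $h_r(a_t)$ from $a_t$ and $r$. The second computes $h_r(\theta_t)$ from $r$ and hard-wired bits of $\theta_t$. The third uses only these two outputs and computes $f=\mathbf 1[h_r(a_t)\ne h_r(\theta_t)]$.

Multiplication in $\mathbb F_{2^m}$ has circuits of size $O(m\log m\log\log m)$ (von zur Gathen and Gerhard, 2013, Chapters 8–9). By Horner's rule our circuit has size $O(Gm\log^2m)$, and its wiring does not depend on $\theta$.

If $g>t$, all payloads in the layer are $0$. Otherwise define the pad $P=(P_1,P_2)=F_{t-1}w$. An instruction can compute $P$ by reading $F_{t-1}$. For each wire $v$ in topological order, the program stores $v+P_1$ and $v+P_2$ as follows.

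- For an input wire, read $F_{t-1}$ and write $P_1$. Then add the key, stored bit or hard-wired bit.
- For a gate with inputs $v',v''$, read $v'+P_1$. Then read $v''+P_2$ and write the pair $(v',v'')+P$. Then read $F_{t-1}$ and write $v+P_1$.
- In both cases, read $F_{t-1}$ once more and write $v+P_2$.

After the output wire, a last read of $F_{t-1}$ writes $F_t=F_{t-1}\vee f$. With keys $\theta$, all $F_t$ and all pads vanish.

**Step 3 (an ideal experiment).** Call a group generic if each of its key vectors differs from $\theta$ in every block. A fixed group fails this with probability at most $G(m+1)2^{-m}$.

Fix a generic group and an instruction in layer $t$. Each of the $G$ runs has $F_{t-1}=\mathbf 1[g<t]$, unless $1\le g<t$ and $h_r(a_g)=h_r(\theta_g)$. Replacing $F_{t-1}$ by $\mathbf 1[g<t]$ in these runs thus changes the law of the answer by at most $G2^{-m}$.

We claim that the resulting law does not depend on $\theta$. If $g>t$, all rewards are $1$. Given $g\le t$, the pad $P$ is common to the group, uniform on $\mathbb F_2^2$, and independent of $r$. Each payload before $F_t$ has the form $V(a_t,r)+P'$, where $V$ is zero, a wire or a pair of wires, and $P'$ is $P_1$, $P_2$ or $P$.

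- In the first part, the function $V$ does not involve $\theta$. The rewards are $\mathbf 1[V(a_t,r)=\xi]$, where $\xi=V(\theta_t,r)+P'$ is common to the group, uniform, and independent of $r$.
- In the second part, $V$ does not depend on the keys. Every reward is $\mathbf 1[P'=0]$.
- In the third part and at $F_t$, the rewards are a fixed function of $P$, $h_r(\theta_t)$ and the hash values of the group. By genericity, $h_r(\theta_t)$ is uniform and independent of the rest.

This proves the claim.

**Step 4 (conclusion).** Use these laws as the null oracle, and always accept before the first layer. Lemma 1 applies to the program with
$$\gamma=G(m+2)2^{-m}+(3/4)^m,\qquad\alpha=(m+2)2^{-m}.$$
The program has length $O(Gm^2\log^2m)$ and $O(m)$ possible values, so Lemma 2 allows $m=\Theta(\sqrt{k/G}/\log k)$. Since $G\le k/\log^5k$, we have $m/\log k\to\infty$ and $\gamma\le2^{-m/3}$. With at most $2^{m/4}$ queries, the mean accuracy is $o(1)$. ∎

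### C.5 Proof of Theorem 4

**Step 1 (vocabulary and level).** Let $T=\lfloor\sqrt k/2\rfloor$ and $n=k-T(T+2)\ge2T^2$. Take $\Sigma=[k]\times\mathcal Y$, where $\mathcal Y\supseteq\{0,\dots,T\}^2\cup\{\bot\}$ has size $O(k)$ and divisible by $2T$. The first coordinate of a symbol is its *tag*, and step $\ell$ always writes tag $\ell$. Assign to each symbol a color in $[T]$ and a bit, with all $2T$ combinations equally frequent. A run that *dies* writes $\bot$ from then on.

The first $n$ steps may read any position in the left half of the prompt. The target reads $x_1,\dots,x_n$. The state waits for colors $1,\dots,T$ in order, recording the number of completed waits and a level $g$. The level is the last color whose wait ended on a symbol with bit $1$, or $0$ if there is none. A run dies if it has not completed all waits at step $n$.

**Step 2 (seed and layers).** Later steps may read the right half of the prompt or any earlier state. A choice takes its key from the tag of the symbol read, and dies unless that tag is $1$ or $2$. The seed has $T$ choices and states $(g,y)$. As in App. C.3, it ends with $y=F_0=\mathbf 1[g=0,\ a_0\ne\theta_0]$.

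Layer $t\in[T]$ has $T$ choices followed by a merge, with states $(\max\{g,t-1\},y)$. At a choice, set $y=0$ if $g>t$. Otherwise a correct key keeps $y$, and a wrong key sets $y=\mathbf 1[g=t]$.

The merge requires a symbol that has the tag of the step writing $F_{t-1}$ and a value $(\cdot,y')$ with $y'\in\{0,1\}$. It writes $F_t=y\oplus y'$, and dies on any other symbol. Call a merge *forged* if it reads the prompt. The target takes its keys $\theta$ from $z_1,z_2$ and reads $F_{t-1}$ at each merge, so it has $y=0$ whenever it is alive.

**Step 3 (conditioning).** The first $n$ depths do not involve $\theta$. Fix a longer path. Let $\omega$ record the colors in the left half and, for each symbol in the right half, its tag and whether its value has the form $(\cdot,y')$ with $y'\in\{0,1\}$. Then $\omega$ determines the keys of the path and whether each of the two runs is alive, without reference to $\theta$. If either run is dead, $\omega$ determines the reward. Assume both are alive.

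Given $\omega$, the bits in the left half are independent and fair. So are the bits $y'$ read by forged merges, which lie at distinct positions in the right half because they require different tags. Let $\hat g$ and $g$ be the levels of the path and the target. Then $\Pr(\hat g=0\mid\omega)=2^{-T}$. Flipping the bits of all left-half symbols of color $t$ exchanges the events
$$E_<=\{\hat g<t,\ g<t\},\qquad E_==\{\hat g=g=t\},$$
so they have the same conditional probability $\lambda$.

**Step 4 (reward laws).** Except with probability $(T+1)2^{-T}$ over $\theta$, the keys differ from $\theta$ in all $T+1$ blocks. In that case every completed run of choices in a layer $t$ ends with $y=\mathbf 1[\hat g=t]$, so the reward at a merge does not depend on $\theta$. Moreover, $F_{t-1}=\mathbf 1[\hat g<t]$ if no earlier merge is forged. Otherwise $F_{t-1}$ is a fair bit independent of the left half.

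At a choice in layer $t$, the path is rewarded on $\{\hat g=g>t\}$ and on the part of $E_<\cup E_=$ where $y=0$. After a wrong key in this layer, that part is $E_<$. Before any wrong key, it is $E_=$ if no merge was forged, and a fair half of $E_<\cup E_=$ otherwise. Its conditional probability is $\lambda$ in all three cases.

In the seed, the reward differs from $\mathbf 1[\hat g=g]$ with conditional probability at most $2^{-T}$. Averaging over $\omega$ gives a null oracle with $\gamma=(T+2)2^{-T}$.

**Step 5 (conclusion).** The target's total waiting time has mean $T^2$ and variance at most $T^3$. By Chebyshev's inequality it dies with probability at most $1/T$. A path with a forged merge survives with probability at most $1/k$. A surviving path with no forged merge and a wrong key in every block ends with $F_T=1$. Lemma 1 therefore applies with $\alpha=1/T+1/k+(T+1)2^{-T}$. With at most $2^{T/2}$ queries, the mean accuracy is $o(1)$. ∎
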